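# ROOTREF: A SQUARE-ROOT LAW FOR REFERENCE SELECTION IN PATCH-BASED ANOMALY DETECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An anomaly detector with a budget of $K$ reference images must discard most of a normal pool of size $N$. We determine what this costs for detectors that score each patch by its distance to the nearest reference patch. Suppose that the normal images are exchangeable and that their patches fit in $V$ cells of diameter $\delta$. We give a polynomial-time selector, RootRef, that needs neither $V$ nor $\delta$. Whenever $K+1>\sqrt V$, it reproduces the full-pool anomaly map to within $2\delta$ at every patch, except with probability at most $V/\big((K+1-\sqrt V)(N+1)\big)$. Query-independent selection needs order $V$ references in the worst case. For large $V$, budgets $K<V$, and pools of size at least order $K\log K$, our bound is minimax optimal up to a constant once $K+1\ge\sqrt V+V^{0.27}$. Under the same conditions, if $K+1\le\sqrt V-V^{0.27}$, every selector fails on some product with probability $\Omega(\min\{1,V/N\})$. For features in $[0,1]^d$ with $d\ge2$, and pools between order $K\log K$ and a fixed power of $K$, looking at the query improves the minimax error from $K^{-1/d}$ to $K^{-2/d}$.

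## 1 INTRODUCTION

Many inspection systems compare a test image with normal images of the same product, one patch at a time (Cohen & Hoshen, 2020; Roth et al., 2022). A patch is suspicious when nothing in the references resembles it. Each reference left out of the comparison can therefore turn a normal patch into a false alarm, and one such patch is enough to change an image-level decision.

GRef (Anonymous, 2027) separates the available pool from the few references used for each query. It shows experimentally that choosing these references for the query improves several detectors. Its generalization bound compares source and target risk of one pipeline, for products drawn from a common task distribution. That bound leaves open the questions that arise when a budget is set. How many selected references can replace the whole pool on an arbitrary new product? How much does selection save over a fixed reference set? Can the best possible saving be obtained efficiently?

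Suppose that a product has $V$ distinct normal patch patterns. A fixed reference set may need order $V$ images. Selection helps only if a few pool images jointly contain the patterns of the query, and finding them is a set cover problem. A particular query can need one reference for each of its patches. A normal query, however, is exchangeable with the pool. If it often needed many references, then many pool images would need many references too. We show that $V$ patterns leave little room for such images once the budget exceeds $\sqrt V$.

We turn this observation into RootRef. A convex program weights the pool so that every pattern of the query is well represented. A matching-based procedure then rounds the weights to a reference set. The rounding is accurate enough to reach the threshold $\sqrt V$ with leading constant one.

We make three contributions.

- We prove that $(1+\varepsilon)\sqrt V$ references, selected in polynomial time, reproduce the full-pool map to within $2\delta$ with failure probability at most $\sqrt V/(\varepsilon N)$. The only assumptions are exchangeability and the cell count. The guarantee extends to defective images at a cost of one reference per defect pattern (Theorem 1).
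- We prove matching lower bounds outside a window of half-width $V^{0.27}$ around the threshold, for large $V$ and pools of size at least order $K\log K$ (Theorem 3). They hold even for selectors that know the product. For $d$-dimensional features with $d\ge2$ and polynomial pools, selection doubles the error exponent (Theorem 4).
- We show that ordinary greedy coverage obeys the same law with a budget larger by a factor of at most $\pi/\sqrt6<1.29$ (Theorem 2).

## 2 RELATED WORK

**Patch-Based Detection and Reference Selection.** SPADE (Cohen & Hoshen, 2020) and CPR (Li et al., 2024) retrieve similar images before matching patches. PatchCore (Roth et al., 2022) compresses the pool into one query-independent patch coreset. GRef retrieves a shortlist and applies maximum marginal relevance (Carbonell & Goldstein, 1998) to image descriptors. Xie et al. (2026) bound the probability that independently sampled references cover a given feature. We know of no earlier minimax analysis of how many selected images reproduce a full-pool patch map.

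**Cover-Free Families.** A set family is $K$-cover-free if no member lies in the union of $K$ others (Kautz & Singleton, 1964). Erdős, Frankl & Füredi (1985) conjectured that such a family on $V<(K+1)^2$ points has at most $V$ members. After partial progress by Shangguan & Ge (2016), Huang & Liu (2026) proved the asymptotic form and Hu & Zhang (2026) proved the exact form. These are the closest results to ours. Combined with a leave-one-out argument, the exact form shows that a good reference set exists except with probability $V/(N+1)$.

That bound is vacuous for $N<V$, and it charges the selector for patterns that the full pool also lacks. We bound only the loss caused by selection. This reduces the failure probability by a factor of at least $K+1-\sqrt V$, gives its correct order, and comes with an efficient selector. We use neither of the two theorems. Our counting lemma also implies the asymptotic conjecture, which we do not claim as new.

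**Covering Algorithms.** Efficient set cover algorithms lose a logarithmic factor in general, under standard complexity assumptions (Feige, 1998). We therefore compare with a convex upper bound on the cover size instead of with the optimum. The case split in our rounding is inspired by Gallai's theorem on critical graphs and its hypergraph versions (Gallai, 1963; Stehlík, 2006; Sebő, 2019). Duh & Fürer (1997) earlier combined greedy covering with matchings. Our counting lemma has the form of the bound of Johnson (1962), but needs no restriction on pairwise intersections. The greedy analysis adapts the price argument of Lovász (1975) and Chvátal (1979) and the own-subset argument used by Füredi (1996).

## 3 METHOD

We begin with the model. An image is a nonempty finite set of patch features in a separable metric space. The metric may include patch position. For a collection $\mathcal S$ of images, the anomaly map is

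$$a_{\mathcal S}(p)=\min_{r\in\mathcal S}\ \min_{p'\in r}\operatorname{dist}(p,p').$$

**Definition 1 (Reference Selection for an Unseen Product).** *A product is an exchangeable distribution of normal images $(r_1,\dots,r_N,q)$, where $\mathcal R=(r_1,\dots,r_N)$ is the pool and $q$ is the query. Independent identically distributed (i.i.d.) images are a special case. The product has a $(V,\delta)$-vocabulary if, almost surely, the patches of these $N+1$ images can be partitioned into at most $V$ cells of diameter at most $\delta$. The partition may depend on the images.*

*A selector with budget $1\le K\le N$ maps the query and the pool to $K$ pool images $\mathcal S_q$. It may be randomized, and it is query-independent if it does not use the query. Its error is*

$$\operatorname{err}(q)=\max_{p\in q}\big(a_{\mathcal S_q}(p)-a_{\mathcal R}(p)\big)\ \ge 0.\tag{1}$$

For example, if some coreset of $V$ patches covers all normal patches with radius $R$, the product has a $(V,2R)$-vocabulary. Controlling (1) raises two questions.

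**Q1** Which computable quantity bounds the number of references that a query needs, and is small for almost all normal queries?

**Q2** How can that many references be found efficiently?

### 3.1 Harmonic Relevance

Fix a resolution $\delta\ge0$. A set of patches is *$\delta$-separated* if its pairwise distances exceed $\delta$. A *$\delta$-net* of $q$ is a maximal $\delta$-separated subset of $q$. A reference $r$ *serves* a patch $p$ if

$$a_{\{r\}}(p)\le\max\{\delta,\ a_{\mathcal R}(p)\}.\tag{2}$$

Every patch is served by its nearest reference. A *cover* of a patch set $P$ is a set of references that together serve all of $P$.

Given weights $y_r\ge0$ on the pool, not all zero, let $y(p)$ be the total weight of the references that serve $p$. Define

$$\Psi_y(P)=\Big(\sum_r y_r\Big)\Big(\sum_{p\in P}\frac1{y(p)}\Big),\qquad \Psi(P)=\min_y\Psi_y(P),\tag{3}$$

with $1/0=\infty$. The expression is invariant under scaling of $y$, and it is convex on the probability simplex. There, the marginal value of a reference is the sum of $1/y(p)^2$ over the patches it serves. A reference is thus relevant when it serves query patches, and redundant to the extent that they are already served.

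### 3.2 Query-Adaptive Rounding

The square root of (3) bounds the size of a cover that can be found efficiently.

**Proposition 1 (Harmonic rounding).** *Given the serving relation and rational weights with $y(p)>0$ for all $p\in P$, a cover of $P$ with at most $\sqrt{\Psi_y(P)}$ references can be computed in polynomial time.*

Appendix A contains the proof. While many patches remain, one well-chosen reference lowers the bound enough to pay for itself. Once few remain, we pair up patches that share a server, using a maximum matching. The bound is attained when no reference serves two patches, since then $\Psi(P)=|P|^2$.

### 3.3 The RootRef Selector

Let $\Delta$ contain zero, all distances between query patches, and all values $a_{\{r\}}(p)$ with $p\in q$ and $r\in\mathcal R$. Put $\eta=1/\big(2(N+1)(K+1)\big)$. For each $\delta\in\Delta$, in increasing order, RootRef does the following.

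1. Compute a $\delta$-net $P$ of the query and the serving relation (2).
2. Compute weights with $\Psi_y(P)\le\Psi(P)+\eta$.
3. Apply Proposition 1. If the cover has at most $K$ references, pad it to size $K$ and return it.

At the largest resolution the net has one patch, so the procedure always returns. The budget $K$ is its only parameter. We also consider *greedy RootRef*, which replaces steps 2 and 3 by a simpler way of building the cover. It repeatedly adds the reference that serves the most unserved net patches, and uses the same stopping test.

### 3.4 Analysis on an Unseen Product

Call an image $q'$ a *$b$-defect of $q$* if its patches outside $q$ can be partitioned into at most $b$ sets of diameter at most $\delta$. The number of defective patches is unrestricted, and $q$ is a $0$-defect of itself.

**Theorem 1 (Square-root law).** *Let the product have a $(V,\delta)$-vocabulary. Let $b\ge0$ be an integer such that $t=K+1-b>\sqrt V$, and put*

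$$\beta=\frac{V(t-1)}{(t^2-V)(N+1)}\ \le\ \frac{V}{(t-\sqrt V)(N+1)}.\tag{4}$$

*With probability at least $1-\beta$, RootRef has $\operatorname{err}(q')\le2\delta$ simultaneously for all $b$-defects $q'$ of $q$. Given the patch distances, its running time is polynomial in $N$ and the number of query patches.*

Appendix B gives the proof. Two consequences deserve attention.

- Since the selector does not use $V$ or $\delta$, the bound applies to every vocabulary that the product has. In particular, $K$ selected images match the full pool to within four times the radius of any covering coreset of $K^2/4$ patches, with failure probability at most $K/(2N)$.
- The bound does not involve the feature dimension, the number of patches, or the dependence between patches. For $K\ge(1+\varepsilon)\sqrt V$ it is informative once $N\gg\sqrt V/\varepsilon$, even if the pool has not yet seen every pattern.

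The guarantee passes to image-level detection. Let the image score be a monotone function of the map that is $L$-Lipschitz in the maximum norm. Maxima, means and top-$k$ means all have $L=1$. Write $s_K$ and $s_N$ for the scores under RootRef and under the full pool.

**Corollary 1 (Detection).** *Under the conditions of Theorem 1 with $b=0$, every image flagged by the full pool at a threshold $\theta$ is also flagged by RootRef. Moreover, for any random anomalous image $q^+$,*

$$\Pr[s_K(q)>\theta]\le\Pr[s_N(q)>\theta-2L\delta]+\beta,$$

$$\Pr[s_K(q^+)>s_K(q)]\ge\Pr[s_N(q^+)>s_N(q)+2L\delta]-\beta.$$

These inequalities control the false-alarm rate and the Image AUROC. They hold because $s_K\ge s_N$ for every image, while $s_K(q)\le s_N(q)+2L\delta$ outside an event of probability $\beta$.

The greedy variant loses only a constant factor in the budget. It also benefits from very large pools.

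**Theorem 2 (Greedy selection).** *Let the product have a $(V,\delta)$-vocabulary, and use greedy RootRef.*

*(a) If $\theta=\sqrt6\,(K+1)/\pi>\sqrt V$, then $\Pr[\operatorname{err}(q)>2\delta]\le V/\big((\theta-\sqrt V)(N+1)\big)$.*

*(b) If $K\ge g-1+\sqrt{8V/g}$ for an integer $g\ge1$, then $\Pr[\operatorname{err}(q)>2\delta]\le\big(\binom Vg+\sqrt V\big)/(N+1)$.*

The proof is in Appendix C.

## 4 OPTIMALITY

### 4.1 Setup

We first consider $V$ patterns at mutual distance one. Every product on these patterns has a $(V,0)$-vocabulary. The error is positive exactly when the selector *misses*, meaning that some query pattern occurs in the pool but in no selected reference. Let

$$F(V,K,N)=\inf_{\text{selectors}}\ \sup_{\text{i.i.d. products}}\ \Pr[\text{miss}].$$

All lower bounds below hold even if the selector knows the product and has unlimited computing time. Their proofs are in Appendix D.

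### 4.2 Comparison of Selection Strategies

**Theorem 3 (Minimax failure probability).** *There is an absolute constant $V_0$ such that the following holds. Let $V\ge V_0$, $1\le K<V$ and $N\ge2(K+1)\ln(4K+4)$, and put $s=K+1-\sqrt V$.*

*(a) If $s\ge V^{0.27}$, then*

$$2^{-14}\min\Big\{1,\frac V{sN}\Big\}\le F(V,K,N)\le\min\Big\{1,\frac V{sN}\Big\}.$$

*(b) If $s\le-V^{0.27}$, then $F(V,K,N)\ge\frac1{32}\min\{1,V/N\}$.*

*(c) If $K\le V/2$, there is an i.i.d. product on which every query-independent selector misses with probability at least $1/3$.*

Table 1 displays the resulting threshold. The window $V^{0.27}$ comes from gaps between primes in our constructions.

**Table 1:** Worst-case miss probability for a pool of size $N=V$, with $0<\varepsilon<1$ fixed and $V\to\infty$.

| Strategy | Budget $K$ | Miss probability |
|---|---|---|
| Best query-independent selector | $V/(8\ln V)$ | $\Theta(1)$ |
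| Best selector | $(1-\varepsilon)\sqrt V$ | $\Theta(1)$ |
| Best selector | $(1+\varepsilon)\sqrt V$ | $\Theta\big(1/(\varepsilon\sqrt V)\big)$ |
| **RootRef** | $(1+\varepsilon)\sqrt V$ | $\Theta\big(1/(\varepsilon\sqrt V)\big)$ |

For exchangeable products, the exact value in (4) cannot be improved in general. A Steiner system $S(2,k,u)$ is a family of $k$-element blocks on $u$ points in which each pair of points lies in exactly one block. Complete graphs and projective planes are examples.

**Proposition 2 (Equality cases).** *Suppose that an $S(2,k,u)$ with $2\le k<u$ exists. Let $V$ be its number of blocks, and let $K+1=(u-1)/(k-1)$. For every $N\ge u-1$, there is a product on $V$ patterns on which every selector misses with probability at least the value $\beta$ in (4) with $b=0$.*

### 4.3 Effect of the Feature Dimension

Now let patches lie in $[0,1]^d$ with the maximum norm. Let $\mathcal E_{\rm sel}$ be the minimax value of $\mathbb E\operatorname{err}(q)$ over i.i.d. products, with no cap on the number of patches per image. Let $\mathcal E_{\rm fix}$ be the same quantity for query-independent selectors.

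**Theorem 4 (Selection doubles the exponent).** *Let $d,K\ge2$ and $c\ge1$ be integers, and suppose that $2(cK+1)\ln(4cK+4)\le N\le K^{c+1}$. Then*

$$\frac{K^{-2/d}}{23c}\le\mathcal E_{\rm sel}\le16K^{-2/d},\qquad \frac{K^{-1/d}}5\le\mathcal E_{\rm fix}\le2K^{-1/d}.$$

*RootRef attains the upper bound on $\mathcal E_{\rm sel}$ for every $N\ge K$.*

In this minimax sense, $K$ selected references do the work of $K^2$ fixed ones.

## 5 CONCLUSION AND LIMITATIONS

For nearest-patch detection on exchangeable normal images, the critical reference budget is the square root of the number of normal patterns. A polynomial-time selector reaches this threshold and has the optimal order of failure probability above it, under the conditions of Theorem 3.

The results are worst-case statements, and we report no experiments. A real product may need far fewer references, and at $K=8$ Theorem 1 covers only vocabularies of at most 80 cells. The theory concerns distance maps, so it does not cover heads that use residual directions. It also gives no guarantee for GRef's own selector. RootRef reads query-to-pool patch distances, which saves time only when selection uses cheaper features than detection (see Appendix E). Finally, we do not determine the exact order of $F$ below the threshold or inside the window.

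## AI USE STATEMENT

This manuscript and its proofs were produced by an AI system. The proofs have not been formally verified.

## A PROOF OF PROPOSITION 1

We give a recursive algorithm. We first record how the bound behaves on disconnected pieces, then state the matching theorem that supplies such pieces.

### A.1 Setup

Keep $y$ fixed. For $Y\subseteq P$, let $W(Y)$ be the total weight of references that serve at least one patch of $Y$. Put

$$\Phi(Y)=\sum_{p\in Y}\frac1{y(p)},\qquad \rho(Y)=\sqrt{W(Y)\Phi(Y)}.$$

Then $\rho(P)\le\sqrt{\Psi_y(P)}$, and $\rho(Y)\ge1$ for nonempty $Y$.

Call two patches *adjacent* if some reference serves both. Suppose that $Y_1,\dots,Y_m\subseteq Y$ are disjoint and that no edge joins two of them. No reference is counted in two of the $W(Y_i)$, so Cauchy–Schwarz gives

$$\sum_i\rho(Y_i)\le\Big(\sum_iW(Y_i)\Big)^{1/2}\Big(\sum_i\Phi(Y_i)\Big)^{1/2}\le\rho(Y).\tag{5}$$

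We use the **Gallai–Edmonds theorem** (Lovász & Plummer, 1986, Chapters 3 and 9). The vertices of any graph can be partitioned in polynomial time into sets $A,C,D$ with the following properties.

1. Each component of the graph induced on $D$ has odd size, and has a perfect matching after any one of its vertices is deleted.
2. The graph induced on $C$ has a perfect matching, and no edge joins $C$ to $D$.
3. The vertices of $A$ can be assigned to distinct components of $D$, each vertex to a component in which it has a neighbor.

In our graph, one reference covers each matching edge. By property 1, a component $H$ of $D$ has a cover of size at most $(|H|+1)/2$. So does $H\cup\{a\}$ for any $a\in A$ with a neighbor in $H$.

### A.2 The Recursion

**Proof:** We cover $Y$ with at most $\rho(Y)$ references, by induction on $|Y|$. The empty set needs none. Otherwise let $m=\lfloor\rho(Y)\rfloor\ge1$.

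**Case 1: $|Y|\ge2m+1$.** Let $Y_r$ be the part of $Y$ served by $r$. Exchanging the order of summation gives $\sum_ry_r\Phi(Y_r)=|Y|$. The references with $Y_r\neq\varnothing$ have total weight $W(Y)$, so some $r$ has $\Phi(Y_r)\ge|Y|/W(Y)$. For this $r$,

$$\rho(Y\setminus Y_r)^2\le W(Y)\Big(\Phi(Y)-\frac{|Y|}{W(Y)}\Big)=\rho(Y)^2-|Y|<(m+1)^2-(2m+1)=m^2.$$

The recursion covers $Y\setminus Y_r$ with at most $m-1$ references. Adding $r$ completes the cover.

In the remaining cases $|Y|\le2m$. Compute $A,C,D$ for the graph on $Y$. Call a component $H$ of $D$ *heavy* if $\rho(H)\ge(|H|+1)/2$. Form the bipartite graph joining each component to its neighbors in $A$, and find a maximum matching between the heavy components and $A$.

**Case 2: some heavy component is unmatched.** Let $\mathcal T$ consist of this component and all heavy components reachable from it by alternating paths. Let $A_{\mathcal T}$ be the set of their neighbors in $A$. There is no augmenting path, so every vertex of $A_{\mathcal T}$ is matched to a member of $\mathcal T$. Hence the components in $\mathcal T$ and the set $A_{\mathcal T}$ can be covered together by at most

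$$\sum_{H\in\mathcal T}\frac{|H|+1}2\le\sum_{H\in\mathcal T}\rho(H)$$

references. Cover the remaining set $Y'\subsetneq Y$ recursively. No patch of $Y'$ is adjacent to a component in $\mathcal T$, and these components are mutually nonadjacent. By (5), the total is at most $\rho(Y)$.

**Case 3: every heavy component is matched.** Allow all components in the bipartite graph, and augment the matching until all of $A$ is matched. Property 3 makes this possible, and augmentation keeps matched components matched.

Cover each matched component $H$ and its partner, which together have $|H|+1$ patches, with at most $(|H|+1)/2$ references. Cover $C$ with at most $|C|/2$ references.

An unmatched component $H$ is not heavy. It is a proper subset of $Y$: otherwise $|Y|$ would be odd, so $(|Y|+1)/2\le m\le\rho(Y)$ and $H$ would be heavy. The recursion covers $H$ with fewer than $(|H|+1)/2$ references, hence with at most $(|H|-1)/2$. Every part has now used at most half as many references as it has patches. The total is at most $|Y|/2\le m$.

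In each case the recursive calls act on disjoint proper subsets, so there are at most $2|P|$ calls on nonempty sets. Each call solves matching problems and compares rational values of $\rho^2$. The running time is therefore polynomial. Q.E.D.

## B PROOF OF THEOREM 1

We first show that covering a net controls the whole map. We then bound the number of images for which $\Psi$ is large, and check that the weights can be computed. Exchangeability completes the argument.

### B.1 From Covers to Anomaly Maps

**Lemma 1 (Nets and defects).** *(a) If $\mathcal S$ covers a $\delta$-net of an image, then $a_{\mathcal S}\le a_{\mathcal R}+2\delta$ on every patch of that image. (b) For any patch set $P$ and patch $p$, $\sqrt{\Psi(P\cup\{p\})}\le\sqrt{\Psi(P)}+1$.*

**Proof:** (a) By maximality, each patch $p'$ is within $\delta$ of a net patch $p$. Both maps are 1-Lipschitz, so

$$a_{\mathcal S}(p')\le\delta+\max\{\delta,a_{\mathcal R}(p)\}\le\delta+\max\{\delta,a_{\mathcal R}(p')+\delta\}=a_{\mathcal R}(p')+2\delta.$$

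(b) The case $P=\varnothing$ is immediate. Otherwise scale optimal weights for $P$ so that both factors in (3) equal $\sqrt{\Psi(P)}$. Add weight one to a server of $p$. Each factor increases by at most one. Q.E.D.

### B.2 Counting Images That Need Many References

Let $x_1,\dots,x_{N+1}$ be any images. For each $i$, use the other $N$ images as the pool, and let $\Psi_i$ be the maximum of $\Psi(P)$ over all $\delta$-separated $P\subseteq x_i$. Permuting the images permutes these values.

**Lemma 2 (Counting bound).** *Suppose that the patches of these images fit in $V$ cells of diameter at most $\delta$. Let $\theta>0$, and let $u$ be the number of indices with $\Psi_i\ge\theta^2$. If $u\ge1$, then*

$$u\,\theta^2\le V(u-1+\theta).\tag{6}$$

*In particular, $u\le V/(\theta-\sqrt V)$ whenever $\theta>\sqrt V$.*

**Proof:** Let $U$ be the set of these indices. For $i\in U$, let $P_i$ attain the maximum defining $\Psi_i$. Each $P_i$ has at most one patch in any cell. Let $c(p)$ be the cell of $p$, and let $\deg(c)$ be the number of $i\in U$ for which $P_i$ meets the cell $c$.

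Fix $i\in U$. By Proposition 1, $P_i$ has a cover $T_i$ with $|T_i|\le\sqrt{\Psi_i}$. (To apply it, approximate optimal weights by rational ones and use that cover sizes are integers.) Give weight one to each image indexed by $U\setminus\{i\}$, and add weight one to each image in $T_i$. The total weight is at most $u-1+\sqrt{\Psi_i}$.

A patch $p\in P_i$ is within $\delta$ of a patch in each of $\deg(c(p))-1$ other images indexed by $U$. These images serve $p$, and so does some member of $T_i$. Thus $y(p)\ge\deg(c(p))$, and (3) gives

$$\frac{\Psi_i}{u-1+\sqrt{\Psi_i}}\le\sum_{p\in P_i}\frac1{\deg(c(p))}.$$

Sum over $i\in U$. Each cell contributes at most one to the right side, so the sum is at most $V$. Since $z\mapsto z^2/(u-1+z)$ is increasing for $z>0$, each term on the left is at least $\theta^2/(u-1+\theta)$. This proves (6). For $\theta>\sqrt V$, rearranging gives $u\le V(\theta-1)/(\theta^2-V)\le V/(\theta-\sqrt V)$. Q.E.D.

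### B.3 Computing the Weights

**Lemma 3 (Polynomial accuracy).** *For nonempty $P$, rational weights with $\Psi_y(P)\le\Psi(P)+\eta$ can be computed in time polynomial in $N$ and $|P|$.*

**Proof:** Put $n=|P|$. Giving weight $1/n$ to one server for each patch shows that $\Psi(P)\le n^2$. Let $\kappa=\eta/(4n^2)$, and restrict the probability simplex to $y_r\ge\kappa/N$ for all $r$. Mixing an optimizer with the uniform distribution in proportion $\kappa$ shows that the restricted minimum is at most $\Psi(P)/(1-\kappa)\le\Psi(P)+\eta/2$.

On this rational polytope the objective is convex, with partial derivatives bounded by $n(N/\kappa)^2$. The ellipsoid method minimizes such a function to accuracy $\eta/2$ in polynomial time (Grötschel et al., 1988). Q.E.D.

### B.4 Completion of the Proof

**Proof of Theorem 1:** Apply Lemma 2 to $(r_1,\dots,r_N,q)$ with $\theta=t-\eta$. If $u\ge1$, then (6) implies

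$$ut^2-V(u-1+t)\le u(t^2-\theta^2)<2ut\eta\le1.$$

The left side is an integer, so it is at most zero. Hence $u\le V(t-1)/(t^2-V)$, which also holds if $u=0$. By exchangeability,

$$\Pr\big[\sqrt{\Psi_{N+1}}\ge t-\eta\big]=\frac{\mathbb Eu}{N+1}\le\beta.$$

Suppose that $\sqrt{\Psi_{N+1}}<t-\eta$, and let $q'$ be any $b$-defect of $q$. Let $\delta'$ be the largest element of the candidate set $\Delta$ for $q'$ that does not exceed $\delta$. On the patches of $q'$, separation and serving are the same at resolutions $\delta'$ and $\delta$.

Let $P$ be the net computed at $\delta'$. It has at most $b$ patches outside $q$, and $P\cap q$ is a $\delta$-separated subset of $q$. By Lemma 1(b),

$$\sqrt{\Psi(P)}\le\sqrt{\Psi_{N+1}}+b<K+1-\eta.$$

Since $\Psi(P)\ge1$, the computed weights satisfy $\sqrt{\Psi_y(P)}\le\sqrt{\Psi(P)}+\eta<K+1$. Proposition 1 then returns at most $K$ references. RootRef therefore stops at some resolution no larger than $\delta$, and Lemma 1(a) gives $\operatorname{err}(q')\le2\delta$.

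The set $\Delta$ has polynomial size, so Lemma 3 and Proposition 1 give the running time. Q.E.D.

## C PROOF OF THEOREM 2

The *gain* of a greedy step is the number of patches that it newly serves. The next lemma bounds the number of steps with large gain.

**Lemma 4 (Greedy steps).** *For an integer $g\ge1$, the number of greedy steps on $P$ with gain at least $g$ is at most $\sqrt{\zeta_g\Psi(P)}$. Here $\zeta_g=\sum_{j\ge1}\max\{j,g\}^{-2}$, so $\zeta_1=\pi^2/6$ and $\zeta_g\le2/g$.*

**Proof:** For a patch first served in such a step, let $z_p$ be the reciprocal of that step's gain. Set $z_p=0$ for other patches. The number of these steps is $\sum_pz_p$.

Fix a reference $r$, and list the patches with $z_p>0$ that it serves, from last covered to first. Just before the $j$-th of them was covered, $r$ offered a gain of at least $j$. The gain actually chosen was therefore at least $\max\{j,g\}$. Thus the sum of $z_p^2$ over the patches served by $r$ is at most $\zeta_g$. For optimal weights, Cauchy–Schwarz gives

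$$\Big(\sum_pz_p\Big)^2\le\Big(\sum_pz_p^2\,y(p)\Big)\Big(\sum_p\frac1{y(p)}\Big)\le\zeta_g\,\Psi(P).$$

Q.E.D.

**Proof of Theorem 2:** As in Appendix B.4, it suffices to show that greedy covers any $\delta$-net of $q$ in at most $K$ steps.

(a) By Lemma 2 and exchangeability, $\sqrt{\Psi_{N+1}}<\theta$ except with the stated probability. Lemma 4 with $g=1$ then gives fewer than $\pi\theta/\sqrt6=K+1$ steps.

(b) Call an image *exceptional* if it has $g$ patches that are $\delta$-separated and are not all served by any single other image. Choose such patches for each exceptional image. They occupy $g$ distinct cells. Two exceptional images cannot give the same set of cells, since each would then serve all chosen patches of the other. At most $\binom Vg$ images are therefore exceptional. By Lemma 2, at most $\sqrt V$ images have $\Psi_i\ge4V$.

By exchangeability, the query belongs to neither class except with the stated probability. In that case each step has gain at least $g$ as long as $g$ or more net patches remain. Lemma 4 bounds the number of these steps by $\sqrt{8V/g}$, and at most $g-1$ further steps finish the cover. Q.E.D.

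## D PROOFS FOR SECTION 4

We turn codes with few agreements into hard products, following the encoding of Kautz & Singleton (1964). We then construct the codes required above and below the threshold.

### D.1 From Codes to Products

A *pattern* of a code is a pair consisting of a coordinate and a symbol that occurs at that coordinate.

**Lemma 5 (Hard products).** *Suppose that a code has $u$ words of length $\ell=cK+1$, where $c\ge1$, and that any two words agree in at most $c$ coordinates. If $N\ge2\ell\ln(4\ell)$, there is an i.i.d. product on the patterns of the code on which every selector misses with probability at least $\min\{u,N\}/(8N)$.*

**Proof:** Regard each word as the image formed by its $\ell$ patterns. For each coordinate, form a background image containing all patterns at that coordinate. Give probability $1/(2N)$ to each of $\min\{u,N\}$ words. Divide the remaining probability, which is at least $1/2$, equally among the $\ell$ background images.

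The query is a word with probability $\min\{u,N\}/(2N)$. Given the query, that word is absent from the pool with probability $(1-1/(2N))^N\ge1/2$. Some background image is absent with probability at most $\ell e^{-N/(2\ell)}\le1/4$.

With conditional probability at least $1/4$, the pool therefore contains every background image but not the query word. All $\ell$ query patterns then occur in the pool, while each pool image contains at most $c$ of them. Any $K$ references miss one. Q.E.D.

### D.2 Proof of Theorem 3

We use Bertrand's postulate and the following theorem of Baker, Harman & Pintz (2001): for all sufficiently large $x$, the interval $[x-x^{0.525},x]$ contains a prime. Put $t=K+1$.

**Proof of (a):** The upper bound is Theorem 1 with $\delta=b=0$. For the lower bound, Lemma 5 with $c=1$ reduces the task to finding a code of length $t$ with at most $V$ patterns, agreement at most one, and at least $V/(1728s)$ words.

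If $s>\sqrt V/36$, take $\lfloor V/t\rfloor$ distinct constant words. Since $t\le V$ and $t\le37s$, there are at least $V/(74s)$ of them.

Otherwise choose primes and an integer

$$Q\in[\sqrt V-2s,\ \sqrt V-s],\qquad m\in[3s,6s],\qquad k=\Big\lfloor\frac{\sqrt V}{36s}\Big\rfloor\ge1.$$

The prime $Q$ exists for large $V$ because $s\ge V^{0.27}\ge(\sqrt V)^{0.525}$. We have $km\le\sqrt V/6\le Q$, and $k\le m$ because $s^2\ge\sqrt V$.

Index words by triples $(a,e,h)$ with $0\le a,e<k$ and $0\le h<m$. The coordinates come in two groups.

- At the outer coordinate $j\in\mathbb F_Q$, the symbol is $em+h+aj\bmod Q$.
- At the inner coordinate $j\in\mathbb F_m$, the symbol is the pair $(a,\ h+ej\bmod m)$.

Words with different $a$ agree at exactly one outer coordinate and at no inner coordinate. Distinct words with the same $a$ have different values of $em+h<Q$, so they agree at no outer coordinate. They agree at no more than one inner coordinate, since $k\le m$.

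The length is $Q+m\ge t$, and we delete coordinates to make it $t$. The number of patterns is at most

$$Q^2+km^2\le(V-s\sqrt V)+s\sqrt V=V.$$

The number of words is $k^2m\ge\big(\sqrt V/(72s)\big)^2\cdot3s=V/(1728s)$. Finally, $8\cdot1728<2^{14}$. Q.E.D.

**Proof of (b):** For large $V$, choose a prime $Q\in[\sqrt V-V^{0.27},\sqrt V]$. Then $Q\ge t$ and $Q^2\ge V/4$. Evaluate all affine functions over $\mathbb F_Q$ at $t$ distinct points. This gives $Q^2$ words with agreement at most one and $tQ\le V$ patterns. Apply Lemma 5. Q.E.D.

**Proof of (c):** Let each image consist of one pattern, drawn uniformly from $2K$ patterns. The hypothesis on $N$ implies $N\ge4K$, so the query pattern occurs in the pool with probability at least $1-e^{-2}$. It occurs in a query-independent selection with probability at most $1/2$. The difference exceeds $1/3$. Q.E.D.

### D.3 Proof of Proposition 2

**Proof:** Use the blocks as patterns. Each point gives an image consisting of the $t=(u-1)/(k-1)$ blocks through it. Add $N+1-u$ images that each contain one pattern, and order all images uniformly at random.

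Each of the $u$ point images shares at most one pattern with any other image, and all $t=K+1$ of its patterns occur in other images. Every selector therefore misses with probability at least $u/(N+1)$. Since $V=ut/k$ and $tk-u=t-1$, we have $t^2-V=t(t-1)/k$. Hence $V(t-1)/(t^2-V)=u$. Q.E.D.

### D.4 Proof of Theorem 4

**Proof:** For the upper bound on $\mathcal E_{\rm sel}$, put $m_0=\lfloor(K/2)^{2/d}\rfloor\ge1$. For $m\le m_0$, the regular grid gives an $(m^d,1/m)$-vocabulary with $m^d\le K^2/4$. By Theorem 1 and $N\ge K$,

$$\Pr[\operatorname{err}(q)>2/m]\le2m^d/K^2.$$

Integrating the tail, and using $\operatorname{err}(q)\le1$ and $d\ge2$, gives

$$\mathbb E\operatorname{err}(q)\le\frac2{m_0}+\sum_{m=2}^{m_0}\frac{2}{m(m-1)}\cdot\frac{2m^d}{K^2}\le\frac2{m_0}+\frac{8m_0^{d-1}}{K^2}\le\frac4{m_0}\le16K^{-2/d}.$$

For the upper bound on $\mathcal E_{\rm fix}$, use the grid with $m=\lfloor K^{1/d}\rfloor$, and keep one pool image for each cell that the pool occupies. Every pool patch is within $1/m$ of a selected patch. The error is at most $1/m\le2K^{-1/d}$.

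For the lower bounds, note that any $V$ patterns can be placed on a grid in $[0,1]^d$ with mutual distances at least $V^{-1/d}$. A miss then causes an error of at least $V^{-1/d}$. The product from Theorem 3(c) requires only $N\ge4K$, and gives

$$\mathcal E_{\rm fix}\ge\tfrac13(2K)^{-1/d}\ge\tfrac15K^{-1/d}.$$

Finally, put $\ell=cK+1$ and choose a prime $Q\in[\ell,2\ell]$. Evaluate all polynomials of degree at most $c$ over $\mathbb F_Q$ at $\ell$ distinct points. This code has $Q^{c+1}\ge N$ words, agreement at most $c$, and $\ell Q\le8c^2K^2$ patterns. Lemma 5 gives

$$\mathcal E_{\rm sel}\ge\tfrac18(8c^2K^2)^{-1/d}\ge\frac{K^{-2/d}}{23c}.$$

Q.E.D.

## E ADDITIONAL REMARKS

**Selection from visual words.** Suppose that a codebook of $V$ visual words is fixed independently of the pool and the query. Theorem 1 applies to the word labels with the discrete metric and $\delta=0$. RootRef then needs only a $V$-bit occupancy vector for each image. With probability at least $1-\beta$, its references contain every word of the query that occurs anywhere in the pool.

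**Scope of the probability bounds.** Probabilities are taken jointly over the pool and the query. Lemma 2 is deterministic, so the same bounds hold for the leave-one-out failure fraction of any fixed collection of $N+1$ images whose patches fit in the $V$ cells. They need not hold if normal appearance drifts after the pool is collected.

**Image sizes in the lower bounds.** The products in Theorem 3 have at most $\max\{K+1,\sqrt V\}$ patches per image. Those in Theorem 4 have at most $2(cK+1)$. More than $K$ patches are necessary in any such lower bound for query-dependent selectors, since one nearest reference per patch gives zero error.
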